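# Sketch-and-Search: Near-Optimal One-Pass Memory for Learning-Augmented $k$-Median Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning-augmented Euclidean $k$-median clustering in an insertion-only stream, where each point carries a label from a predictor of error rate $\alpha\le 1/2$. For small $\epsilon$ and high dimension ($d\ge k\epsilon^{-6}$), we determine the memory needed for a one-pass $(1+\epsilon)$-approximation up to polylogarithmic factors, except when $\epsilon$ is within a constant factor of $\alpha^2$.

- If $\epsilon\ge80\alpha^2$, the answer is $\tilde\Theta(kd/\sqrt\epsilon)$ bits, the same as with perfect labels.
- If $\epsilon\le\alpha^2/50$ and $k\ge2$, it is $\tilde\Theta(kd/\epsilon)$ bits, the same as with no labels.

The case $k=1$ shows that the high-dimensional geometric median has one-pass complexity $\tilde\Theta(d/\sqrt\epsilon)$, whereas sampling and coresets use $\tilde O(d/\epsilon^2)$. These algorithms finish with an exhaustive search. For $\alpha\le1/4$, a polynomial-time variant has ratio $1+4\alpha+O(\alpha^2+\epsilon)$ and uses $\tilde O(kd/\sqrt\epsilon+k\epsilon^{-O(1)})$ bits.

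## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of distances, or of squared distances, from the data to the nearest center. The median objective is less sensitive to outliers, but its centers are harder to compute. A mean is determined by a sum and a count, while a geometric median has no such summary. The difference matters most when the data are high-dimensional and can be read only once.

| Method | Approximation ratio | Label error | One-pass memory (bits) |
|---|---|---|---|
| Cheng et al. (2026) | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | $\alpha<1/2$ | offline |
| Uniform sampling, $k=1$ | $1+\epsilon$ | no labels | $\tilde O(d/\epsilon^2)$ |
| Streaming coresets | $1+\epsilon$ | no labels | $\tilde O(d\min\{k^{4/3}\epsilon^{-2},k\epsilon^{-3}\})$ |
| **Theorem 2.1** | $1+40\alpha^2+\epsilon$ | $\alpha\le1/2$ | $\tilde O(k(d+\epsilon^{-6})/\sqrt\epsilon)$ |
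| **Theorem 3.1(a)** | $1+\epsilon$ | $\alpha=0$ | $\Omega(kd/\sqrt\epsilon)$ |
| **Theorem 3.1(b)**, $k\ge2$ | $1+\epsilon$ | $\alpha=\sqrt{50\epsilon}$ | $\Omega(kd/\epsilon)$ |

*Table 1: Earlier bounds and the bounds proved here. The lower bounds hold for small $\epsilon$ and $d\ge\epsilon^{-2}$.*

**Learning-augmented algorithms.** Ergun et al. (2022) introduced clustering with a predictor that mislabels at most an $\alpha$ fraction of each cluster. For $k$-median, Nguyen, Chaturvedi, and Nguyen (2023) obtained ratio $1+O(\alpha/(1-2\alpha))$. Huang et al. (2025) improved the constant, in time exponential in $d$. Cheng et al. (2026) removed that dependence by searching for each center inside the span of a small sample. Separately, Fan and Shin (2025) showed that the medians of the predicted clusters have ratio $1+4\alpha/(1-2\alpha)$.

Cheng et al. attribute the difficulty of $k$-median to the lack of a closed form for its centers, and they close by asking for a streaming algorithm. Both points lead to one question: *how much memory does a one-pass $k$-median algorithm need, and how accurate must the labels be to reduce it?*

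**Key ideas and main contributions.** We keep the plan of searching in a low-dimensional subspace, but obtain the subspace from a matrix sketch.

A median $c$ is the average of its cluster under the weights $1/\|p-c\|$, which are unknown while the points arrive. A sample of $\ell$ points estimates this average with error about $\ell^{-1/2}$. However, a truncated inverse distance is a positive definite kernel. The weighted sum can therefore be written using matrices that do not depend on $c$, applied to unit vectors that do. Each point adds only $\tilde O(1)$ to their nuclear norm, so rank-$\ell$ sketches have relative error $\tilde O(1/\ell)$. Wrong labels add an error of $O(\alpha)$, and both errors enter the clustering cost quadratically.

This gives ratio $1+40\alpha^2+\epsilon$ from subspaces of dimension $\tilde O(\epsilon^{-1/2})$. We then prove two lower bounds in high dimension.

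The first shows that $kd/\sqrt\epsilon$ is necessary even with perfect labels. Since $k$-means with perfect labels needs only $O(kd)$ numbers, the missing closed form has a provable cost.

The second shows that, for $k\ge2$, the term $\alpha^2$ cannot be removed. For small $\alpha$, as $\epsilon$ falls from $80\alpha^2$ to $\alpha^2/50$, the memory jumps from $\tilde O(kd/\alpha)$ to $\Omega(kd/\alpha^2)$.

### 1.1 Preliminaries

**Notations.** The input $X$ is a multiset of at most $n$ points of $\{-\Delta,\dots,\Delta\}^d$, and $k\le n$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $(t)_+=\max\{t,0\}$. Let $\mathtt{Cost}(P,C)=\sum_{p\in P}\mathtt{dist}(p,C)$.

An optimal solution has cost $\mathrm{OPT}$, clusters $X_i^*$, and centers $c_i^*$ in the convex hull of $X$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $nd\Delta/\epsilon$.

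**Definition 1.1 (streaming learning-augmented $k$-median).** A predicted partition $\tilde X_1,\dots,\tilde X_k$ has error rate $\alpha$ if, for some optimal clustering and every $i$, the set $T_i=\tilde X_i\cap X_i^*$ satisfies
$$|T_i|\ge(1-\alpha)\max\{|\tilde X_i|,|X_i^*|\}.$$
The points arrive once, with their predicted labels, in an arbitrary order fixed in advance. The algorithm outputs $k$ centers at the end. Its memory is the number of bits kept between arrivals, including stored random seeds.

By storing the first $k+1$ distinct points, we solve every instance with at most $k$ distinct points exactly. In all other instances $\mathrm{OPT}\ge1$, which we assume from now on. We use three known tools.

**Proposition 1.1** (Clarkson and Woodruff 2009, with the usual net argument). *Let $\eta,\delta\in(0,1/2)$ and $\nu\ge1$. There is a random $m\times d$ matrix $\Pi$ with entries $\pm m^{-1/2}$, where $m=O(\eta^{-2}(\nu+\log\frac1\delta))$, generated from $O((\nu+\log\frac1\delta)\log(md))$ bits. For any fixed subspace of dimension at most $\nu$, with probability at least $1-\delta$ it preserves all norms in that subspace within $1\pm\eta$.*

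**Proposition 1.2** (Huang and Vishnoi 2020, with the merge-and-reduce method of Har-Peled and Mazumdar 2004). *For integer points in $\mathbb R^m$ with polynomially bounded coordinates, one pass and $\tilde O(km/\epsilon^4)$ bits suffice to compute an $\epsilon$-coreset with probability $0.99$. This is a weighted set that preserves the cost of every set of $k$ centers within $1\pm\epsilon$.*

**Proposition 1.3** (after Liberty 2013 and Mroueh, Marcheret, and Goel 2017). *From a stream of rank-one matrices $U_1,U_2,\dots$ one can maintain a matrix $\hat A$ of rank at most $\ell$ such that $\|\hat A-\sum_tU_t\|_{\rm op}\le\frac1\ell\sum_t\|U_t\|_*$.*

*Proof.* Add $U_t$ to $\hat A$, let $\lambda_t$ be the $(\ell+1)$-st singular value, and subtract $\lambda_t$ from the top $\ell+1$ singular values. The subtraction has operator norm $\lambda_t$ and lowers the nuclear norm by $(\ell+1)\lambda_t$. Hence $(\ell+1)\sum_t\lambda_t\le\sum_t\|U_t\|_*$. ∎

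### 1.2 Other related work

**Streaming $k$-median.** The standard $(1+\epsilon)$-approximations maintain a coreset. Cohen-Addad et al. (2025) give recent algorithms and review the coreset sizes used in Table 1. Zhu et al. (2024) prove that, for $k\ge2$ and large $d$, a summary answering all cost queries needs $\Omega(kd/\epsilon^2)$ bits. Our summary avoids this bound because it only has to produce one good solution.

**Geometric median.** Cohen et al. (2016) compute a $(1+\epsilon)$-approximation from $O(\epsilon^{-2})$ samples. Carmel, Krauthgamer, and Petruschka (2026) study uniform sampling further and prove an $\Omega(\epsilon^{-2})$ query bound for weak coresets.

**Techniques.** Searching in the span of a sample goes back to Bădoiu, Har-Peled, and Indyk (2002). We also use the quadratic upper bound behind the iteration of Weiszfeld (1937), the random features of Rahimi and Recht (2007), and online sampling in the style of Meyerson (2001).

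## 2 The Algorithm and Its Theoretical Analysis

Section 2.1 gives the algorithm and its guarantee, Section 2.2 the proof, and Section 2.3 the polynomial-time variant.

### 2.1 The Proposed Algorithm and Main Theorem

The algorithm has three stages.

1. **Representatives.** For each label, keep a small sample, and write every point as a sampled point plus an offset.
2. **Kernel sketch.** Keep low-rank sketches of the products of offsets and random features. Their columns and the sample span a subspace $H_i$.
3. **Search.** Choose one center from each $H_i$, comparing candidates on a coreset of randomly projected points.

For $\epsilon\in(0,1)$, set
$$\eta=\frac{\sqrt\epsilon}{100},\qquad \Gamma=4\sqrt{2\ln(1/\eta)},\qquad L=\lceil\log_2(3\Delta\sqrt d)\rceil+2,\qquad \ell=\lceil\Gamma/\eta\rceil,$$
$$s=\left\lceil\frac{\Gamma(L+1)\ln(100k(L+1))}{\eta}\right\rceil,\qquad D=\left\lceil\frac{2\Gamma^2\ln(200n)}{\eta^2}\right\rceil,$$
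$$\nu=\lceil 2s(1+\ln n)\rceil+\ell(L+1)=\tilde O(\epsilon^{-1/2}).$$

Draw two matrices from Proposition 1.1. The matrix $\Pi_1$ has distortion $\eta$ on a single vector, with failure probability $1/(100n)$. The matrix $\Pi_2$ has distortion $\epsilon/200$ on a subspace of dimension $\nu+1$, with failure probability $1/(100nk)$.

For $a\in[D]$, draw $t_a$ uniformly from $[0,1]$ and a standard Gaussian vector $g_a$ in the target space of $\Pi_1$. All these choices are independent. For each scale $\sigma\in\{0,\dots,L\}$, put $\tau_\sigma=\Gamma2^{-\sigma}$ and define the unit vector
$$\phi_\sigma(p)=D^{-1/2}\big(\cos(\tau_\sigma t_a\langle g_a,\Pi_1p\rangle),\ \sin(\tau_\sigma t_a\langle g_a,\Pi_1p\rangle)\big)_{a\in[D]}\in\mathbb R^{2D}.$$

> **Algorithm 1: Sketch-and-Search**
>
> Start with $R_i=\emptyset$ and $\hat A_{i,\sigma}=0$ for all $i,\sigma$. When $p$ arrives as the $j$-th point with label $i$:
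>
> 1. Add $p$ to $R_i$ with probability $\min\{1,s/j\}$. Abort if $|R_i|>2s(1+\ln n)$.
> 2. Let $q_p$ be a point of $R_i$ nearest to $p$, and let $x_p=p-q_p$.
> 3. If $x_p\ne0$, let $\sigma=\lfloor\log_2\|x_p\|\rfloor$. Feed $U_p=\sqrt{2/\pi}\,\tau_\sigma\,x_p\phi_\sigma(p)^{\top}$ to the rank-$\ell$ sketch $\hat A_{i,\sigma}$ of Proposition 1.3.
> 4. Feed $\Pi_2p$ to one $(\epsilon/200)$-coreset shared by all labels.
>
> After the stream ends:
>
> 5. Let $H_i$ be the span of $R_i$ and the columns of all the matrices $\hat A_{i,\sigma}$.
> 6. Return $(z_1,\dots,z_k)\in H_1\times\dots\times H_k$ minimizing the coreset cost of $\{\Pi_2z_1,\dots,\Pi_2z_k\}$.

The algorithm does not need to know $\alpha$.

**Theorem 2.1.** *Let $\epsilon\in(0,1)$ and suppose the labels have error rate $\alpha\le1/2$. Algorithm 1 makes one pass, uses $\tilde O(k(d+\epsilon^{-6})/\sqrt\epsilon)$ bits, and with probability at least $0.9$ returns centers of cost at most $(1+40\alpha^2+\epsilon)\mathrm{OPT}$. Updates take polynomial time, and the final search takes time $2^{\tilde O(k/\sqrt\epsilon)}$.*

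### 2.2 Proof of Theorem 2.1

We first show that an error in the inverse-distance average affects the cost quadratically. We then show that almost all offsets are short, and deduce that each $H_i$ contains a good center. Finally, we analyze the search.

**Lemma 2.2.** *Let $Y$ be a finite multiset, let $c\in\mathbb R^d$, and let $G\subseteq Y$ be nonempty with no point equal to $c$. Put $r_p=\|p-c\|$, $W=\sum_{p\in G}1/r_p$ and $b=|Y\setminus G|$. If $\|Wz-\sum_{p\in G}p/r_p\|\le E$, then*
$$\mathtt{Cost}(Y,z)\le\Big(1+\frac{(E+b)^2}{2|G|^2}\Big)\mathtt{Cost}(Y,c).$$

*Proof.* Let $v=z-c$ and $F=\sum_{p\in G}(p-c)/r_p$, so that $\|Wv-F\|\le E$. Summing the inequality $\|p-z\|\le(\|p-z\|^2+r_p^2)/(2r_p)$ over $G$ gives
$$\mathtt{Cost}(G,z)-\mathtt{Cost}(G,c)\le-\langle F,v\rangle+\frac W2\|v\|^2=\frac{\|Wv-F\|^2-\|F\|^2}{2W}.\tag{1}$$
The points outside $G$ add at most $b\|v\|\le b(\|F\|+E)/W$. Since $2b\|F\|-\|F\|^2\le b^2$, the total increase is at most $(E+b)^2/(2W)$. By Cauchy–Schwarz, $1/W\le\mathtt{Cost}(G,c)/|G|^2$. ∎

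Consider any process that reads points of $X$ and adds some of them to a set $R$. Fix $c$ in the convex hull of $X$. Call $p$ *exposed* if $\mathtt{dist}(p,R)>3\|p-c\|$ at the moment it arrives, where $\mathtt{dist}(p,\emptyset)=\infty$.

**Lemma 2.3.** *At most $L$ exposed points are added to $R$.*

*Proof.* List them in order as $p_1,\dots,p_t$, and let $r_j=\|p_j-c\|$. From $\|p_j-p_{j+1}\|>3r_{j+1}$ we get $r_j>2r_{j+1}$ and $p_j\ne p_{j+1}$. Distinct integer points are at distance at least $1$, so $r_{t-1}\ge2/3$ when $t\ge2$. Thus $\frac23\cdot2^{t-2}\le r_1\le2\Delta\sqrt d$, which gives $t\le L$. ∎

The next lemma is the main step.

**Lemma 2.4.** *With probability at least $0.96$, the algorithm does not abort and every $H_i$ contains a point $h_i$ with*
$$\mathtt{Cost}(X_i^*,h_i)\le(1+38\alpha^2+\epsilon/2)\,\mathtt{Cost}(X_i^*,c_i^*).$$

*Proof.* We have $\mathbb E|R_i|\le s(1+\ln n)$. By a Chernoff bound, the probability of aborting is at most $ke^{-s/3}\le0.01$. We now analyze the process without the abort rule.

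Fix a nonempty label $i$. Write $c=c_i^*$, $n_i=|\tilde X_i|$ and $r_p=\|p-c\|$. Call $p\in\tilde X_i$ *bad* if $\|x_p\|>3r_p$, and *good* otherwise.

**Step 1: few points are bad.** A bad point is an exposed point, with respect to $c$ and $R_i$, that was not sampled. By Lemma 2.3, the bad points form at most $L+1$ runs within the sequence of exposed points.

Exposure is determined before the point's coin is tossed, and the coin succeeds with probability at least $\min\{1,s/n_i\}$. So a given run is longer than $y=\eta n_i/(\Gamma(L+1))$ with probability at most
$$e^{-sy/n_i}\le\frac1{100k(L+1)}.$$
With probability $0.99$, every label $i$ therefore has at most $\eta n_i/\Gamma$ bad points.

**Step 2: the features reproduce inverse distances.** For a point $p$ with $x_p\neq0$ and scale $\sigma$, define
$$\kappa_p=\sqrt{2/\pi}\,\tau_\sigma\langle\phi_\sigma(p),\phi_\sigma(c)\rangle.$$
Then $U_p\phi_\sigma(c)=\kappa_px_p$, and
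$$\|\kappa_px_p\|\le\|U_p\|_*\le\tau_\sigma\|x_p\|\le2\Gamma.\tag{2}$$
If $x_p=0$, set $\kappa_p=0$.

Let $\tilde r_p=\|\Pi_1(p-c)\|$. With probability $0.99$, we have $|\tilde r_p-r_p|\le\eta r_p$ for all points of all labels.

Condition on $\Pi_1$ and the sampling coins. The inner product defining $\kappa_p$ is an average of the $D$ independent variables $\cos(\tau_\sigma t_a\langle g_a,\Pi_1(p-c)\rangle)$. By Hoeffding's inequality, with probability $0.99$ all of these averages, at most $n$ in number, are within $\eta/\Gamma$ of their means. For $\tilde r_p>0$ and a standard normal $Z$,
$$\mathbb E\kappa_p=\sqrt{2/\pi}\int_0^{\tau_\sigma}e^{-t^2\tilde r_p^2/2}\,dt=\frac{\Pr[\,|Z|\le\tau_\sigma\tilde r_p\,]}{\tilde r_p}.$$

Suppose $p$ is good and $x_p\neq0$. Then $\tilde r_p\ge\|x_p\|/4$, so $\tau_\sigma\tilde r_p\ge\Gamma/4$ and $\Pr[|Z|>\tau_\sigma\tilde r_p]\le e^{-\Gamma^2/32}=\eta$. Comparing $\kappa_p$, $\mathbb E\kappa_p$, $1/\tilde r_p$ and $1/r_p$ in turn gives
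$$\|x_p\|\cdot|\kappa_p-1/r_p|\le2\eta+4\eta+4\eta=10\eta.\tag{3}$$

**Step 3: the sketch contains the weighted offsets.** Let $G$ be the set of good points of $T_i$. If some $p\in G$ equals $c$, then $x_p=0$. In that case $c\in R_i$ and we take $h_i=c$.

Otherwise, let
$$w=\sum_\sigma\hat A_{i,\sigma}\,\phi_\sigma(c)\in H_i.$$
By Proposition 1.3 and (2),
$$\Big\|w-\sum_{p\in\tilde X_i}\kappa_px_p\Big\|\le\frac{2\Gamma n_i}{\ell}\le2\eta n_i.$$
By Step 1 and (2), the bad points contribute at most $2\eta n_i$ to the norm of the sum. By (3), replacing $\kappa_p$ with $1/r_p$ on the good points with $x_p\ne0$ changes the sum by at most $10\eta n_i$. After this replacement, each good point outside $T_i$ contributes a vector of norm at most $3$. Therefore
$$\Big\|w-\sum_{p\in G}\frac{x_p}{r_p}\Big\|\le E:=3|\tilde X_i\setminus T_i|+15\eta n_i,\tag{4}$$
where one term $\eta n_i$ is reserved for rounding errors.

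**Step 4: the center.** Let $W=\sum_{p\in G}1/r_p$ and
$$h_i=\frac1W\Big(\sum_{p\in G}\frac{q_p}{r_p}+w\Big)\in H_i.$$
Since $p=q_p+x_p$, inequality (4) is the hypothesis of Lemma 2.2 for $Y=X_i^*$ and $z=h_i$.

Because $\alpha\le1/2$, we have $n_i\le2|T_i|$, and both $|\tilde X_i\setminus T_i|$ and $|X_i^*\setminus T_i|$ are at most $2\alpha|T_i|$. Hence
$$|G|\ge|T_i|-\eta n_i\ge0.98|T_i|,\qquad E+|X_i^*\setminus G|\le(8\alpha+32\eta)|T_i|.$$
Using $(x+y)^2\le\frac98x^2+9y^2$, the relative increase in cost is at most
$$\frac{(8\alpha+32\eta)^2}{2\cdot0.98^2}\le38\alpha^2+5000\eta^2=38\alpha^2+\epsilon/2.\qquad∎$$

The point $h_i$ depends on the unknown center $c_i^*$. The search finds a solution that is almost as good.

**Lemma 2.5.** *Let $H_1,\dots,H_k$ be any subspaces of dimension at most $\nu$ that are independent of $\Pi_2$. The matrix $\Pi_2$ and the coreset use $\tilde O(k\nu/\epsilon^6)$ bits. With probability at least $0.98$, line 6 returns a solution whose cost is within a factor $1+\epsilon/40$ of the best one in $H_1\times\dots\times H_k$.*

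*Proof.* There are at most $nk$ subspaces $\mathrm{span}(H_i\cup\{p\})$ with $p\in X$. With probability $0.99$, $\Pi_2$ preserves norms within $1\pm\epsilon/200$ in all of them. It then preserves the cost of every candidate solution within the same factor.

With probability $0.99$, the coreset preserves all projected costs within another such factor. The total loss is at most $\big(\frac{1+\epsilon/200}{1-\epsilon/200}\big)^2\le1+\epsilon/40$.

The projected points are scaled integer vectors of dimension $\tilde O(\nu/\epsilon^2)$, so Proposition 1.2 gives the memory bound. ∎

**Proof of Theorem 2.1.** By Lemmas 2.4 and 2.5, with probability at least $0.94$ the ratio is at most
$$(1+\epsilon/40)(1+38\alpha^2+\epsilon/2)\le1+38\alpha^2+0.8\epsilon.$$

The points $h_i$ have polynomially bounded norm. We may therefore restrict line 6 to $\epsilon/(10n)$-nets of balls of polynomial radius in the subspaces $H_i$. Since $\mathrm{OPT}\ge1$, this adds less than $0.2\epsilon$ to the ratio. It leaves $2^{\tilde O(k\nu)}$ candidates.

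The representatives take $\tilde O(kd\nu)$ bits. Each of the $k(L+1)$ sketches is stored as two factors with $\ell$ columns, which take $O(\ell(d+D))$ numbers. The features take $\tilde O(\epsilon^{-2})$ numbers. Together with Lemma 2.5, this gives the stated memory.

It remains to address precision. Keep $O(\log(nd\Delta/\epsilon))$ bits after the binary point. Then rounding the features and the factors perturbs each update by a matrix of nuclear norm at most $\eta/2$. In the proof of Proposition 1.3, these perturbations add at most $(1+1/\ell)\eta n_i/2\le\eta n_i$ to the error for label $i$, which (4) allows for. The Gaussian entries are polynomially bounded with probability at least $0.99$, so the overall success probability is at least $0.9$. ∎

### 2.3 A Polynomial-Time Search

**Theorem 2.6.** *For $\alpha\le1/4$ and $\epsilon\in(0,1)$, there is a one-pass algorithm that uses $\tilde O(kd/\sqrt\epsilon+k\epsilon^{-O(1)})$ bits, runs in time polynomial in the input size and $1/\epsilon$, and has ratio $1+4\alpha+O(\alpha^2+\epsilon)$ with probability at least $0.9$.*

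*Proof.* Replace the coreset by independent reservoir samples from each $\Pi_2\tilde X_i\subset\mathbb R^m$. For each $i$, return the point $z_i\in H_i$ whose projection has the least cost on that sample. This is a convex program.

The sets $\{u:\|u-y\|-\|u-y'\|\ge t\}$ are Boolean combinations of $O(1)$ quadratic inequalities in $u$, so they have VC dimension $O(m^2)$. Put $\epsilon'=\epsilon/200$, and take samples of size $\mathrm{poly}(m,1/\epsilon,\log k)$. By Vapnik and Chervonenkis (1971), with probability $0.99$ they estimate the mean of $\|u-y\|-\|u-y'\|$ within $\epsilon'\|y-y'\|$, for all labels and all $y,y'$.

We now adapt the argument of Fan and Shin (2025). Write $\overline{\mathtt{Cost}}$ for costs after projection. Let $\delta=\|\Pi_2(z_i-h_i)\|$ and $N=\max\{|\tilde X_i|,|X_i^*|\}$. The choice of $z_i$ gives $\overline{\mathtt{Cost}}(\tilde X_i,z_i)\le\overline{\mathtt{Cost}}(\tilde X_i,h_i)+\epsilon'N\delta$. Removing the mislabeled points yields
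$$\overline{\mathtt{Cost}}(T_i,z_i)\le\overline{\mathtt{Cost}}(T_i,h_i)+(\alpha+\epsilon')N\delta.$$
The triangle inequality gives $(1-\alpha)N\delta\le\overline{\mathtt{Cost}}(T_i,z_i)+\overline{\mathtt{Cost}}(T_i,h_i)$. Hence $N\delta\le2\,\overline{\mathtt{Cost}}(T_i,h_i)/(1-2\alpha-\epsilon')$. Adding the at most $\alpha N$ points of $X_i^*\setminus T_i$, we obtain
$$\overline{\mathtt{Cost}}(X_i^*,z_i)\le\Big(1+\frac{4\alpha+2\epsilon'}{1-2\alpha-\epsilon'}\Big)\overline{\mathtt{Cost}}(X_i^*,h_i).$$
Lemma 2.4 and the distortion bound for $\Pi_2$ give the stated ratio. Since $\mathrm{OPT}\ge1$, it suffices to solve each convex program to inverse-polynomial additive error. ∎

## 3 Lower Bounds

**Theorem 3.1.** *There is a constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Any one-pass algorithm that returns a $(1+\epsilon)$-approximation with probability at least $2/3$ must use*

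*(a) $\Omega(kd/\sqrt\epsilon)$ bits if $d\ge\epsilon^{-1/2}$, even when all labels are correct;*

*(b) $\Omega(kd/\epsilon)$ bits if $k\ge2$ and $d\ge\epsilon^{-2}$, even when the label error rate is at most $\sqrt{50\epsilon}$.*

*The hard instances have $n,\Delta\le\mathrm{poly}(kd/\epsilon)$.*

Both proofs are indexing arguments. Alice streams random vectors. Bob then appends points that force a good solution to reveal the vectors with an index of his choice.

Let $d_0$ be the largest perfect square that is at most $d/2$. An instance has $g$ gadgets, and gadget $\gamma$ encodes unit vectors $x_{\gamma,1},\dots,x_{\gamma,K}\in\{\pm d_0^{-1/2}\}^{d_0}$. Below, the $e_j$ and $u_a$ are standard basis vectors in further coordinates, all distinct. Scaling by $\sqrt{d_0}$ makes every point integral.

We place the gadgets polynomially far apart along one more axis, and associate each center with the gadget whose origin is nearest. In any $2$-approximate solution, every point is then served by a center of its own gadget.

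**Lemma 3.2.** *Let $d_0\ge1000$, and let $x=(x_{\gamma,j})$ range over a set containing at least a $2^{-g}$ fraction of all sign choices. An algorithm with $S$ bits reads a prefix depending only on $x$, followed by a suffix depending only on $i\in[K]$. Suppose its output and $i$ determine unit vectors $\xi_{\gamma,i}$. Suppose also that, for every $x$ and $i$, with probability at least $2/3$ we have $\langle\xi_{\gamma,i},x_{\gamma,i}\rangle\ge1/7$ for at least half of the gadgets. Then $S=\Omega(gKd_0)$.*

*Proof.* Draw $x$ uniformly from the allowed set, and let $Y=\frac{d_0}4\sum_{\gamma,i}\langle\xi_{\gamma,i},x_{\gamma,i}\rangle^2$. Then $\mathbb EY\ge gKd_0/588$. Fix the algorithm's coins so that this still holds. All the vectors $\xi_{\gamma,i}$ are now functions of the memory state after the prefix.

For a fixed unit vector $\xi$ and uniform signs, $\sqrt{d_0}\langle\xi,x_{\gamma,i}\rangle$ is $1$-subgaussian. Hence $\mathbb E\exp(\frac{d_0}4\langle\xi,x_{\gamma,i}\rangle^2)\le\sqrt2$. Summing over the memory states gives $\mathbb Ee^Y\le2^{g}\,2^{S}\,2^{gK/2}$. Jensen's inequality yields $S\ge gK(d_0/408-3/2)$. ∎

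### 3.1 Proof of Theorem 3.1(a)

Take $g=k$ and $K=\lfloor1/(54\sqrt\epsilon)\rfloor$, and allow all sign choices. In one gadget, drop the index $\gamma$ and put $x_{K+j}=-x_j$.

- Alice streams two copies of $e_j+x_j$ for every $j\in[2K]$.
- Bob sets $o=e_i$. For every $j\in[2K]\setminus\{i\}$ he streams the two points $o+(e_i-e_j)\pm u_1$. He also streams $K$ copies of each of the four points $o\pm u_1$ and $o\pm u_2$.

Each point is labeled by its gadget. A $2$-approximate solution has exactly one center per gadget, so the labels are correct.

Let $f(z)$ be the cost of one gadget with center $z$. The gadget has fewer than $12K$ points, each at distance $1$ or $\sqrt3$ from $o$. Hence $f(o)\le21K$ and $\sum_p1/\|p-o\|\le12K$. Moreover,
$$\sum_p\frac{p-o}{\|p-o\|}=2x_i+\frac2{\sqrt3}\sum_{j\in[2K]\setminus\{i\}}x_j=\beta x_i,\qquad\beta=2-\frac2{\sqrt3}\in(0.845,1).$$
By (1), $\min f\le f(o)-\beta^2/(24K)\le f(o)-1/(34K)$.

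We next bound $f$ from below. For a unit vector $u$, we have $\|v-u\|+\|v+u\|\ge2\sqrt{1+\|v_\perp\|^2}$, where $v_\perp$ is the part of $v$ orthogonal to $u$. For one of $u_1,u_2$, we have $\|v_\perp\|^2\ge\|v\|^2/2$. Apply this bound to the corresponding $2K$ points, and apply convexity to all the others. This gives
$$f(o+v)\ge f(o)-\beta\langle x_i,v\rangle+0.4K\min\{\|v\|^2,\|v\|\}.$$
If $f(o+v)\le\min f+1/(68K)$, it follows that $v\ne0$ and
$$\langle x_i,v\rangle\ge\frac1{68K}+0.4K\min\{\|v\|^2,\|v\|\}\ge\frac{\|v\|}7.$$

A $(1+\epsilon)$-approximation has total excess cost at most $21\epsilon Kk$. So at most $21\cdot68\,\epsilon K^2k\le k/2$ gadgets have excess above $1/(68K)$. Lemma 3.2, with $\xi=v/\|v\|$, proves (a). ∎

### 3.2 Proof of Theorem 3.1(b)

Here Bob creates a new cluster that takes over one of Alice's points. His cluster has many points, so the label error is small. Those points are far from their center and hold it only weakly, so Alice's point moves it noticeably.

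**Construction.** Take $g=\lfloor k/2\rfloor$. If $k$ is odd, add one remote point with its own label, which uses up one center. Set
$$\rho=\Big\lfloor\frac1{600\sqrt\epsilon}\Big\rfloor\ge200,\qquad K=\rho^2,\qquad\omega=\frac1{1600\rho},\qquad N=80000\rho^2.$$
A point of weight $w$ stands for $w/\omega$ copies.

In each gadget, we allow only those $x_1,\dots,x_K$ whose Gram matrix $M$ has $\|M\|_{\rm op}\le2$. At least half of all sign choices qualify, because $\mathbb E\|M-I\|_F^2\le K^2/d_0\le1/2$.

- Alice streams the origin with weight $K+100\rho$, and the points $a_j=e_j+x_j$, $j\in[K]$, with weight $1$. They receive the gadget's first label.
- Bob streams the *halo*: the points $e_i\pm\rho u_a$, $a\in[N]$, each with weight $\omega$. They receive the second label and have total weight $100\rho$.

Serving a gadget from its origin costs at most $102K$. For a set $Z$ of further centers, let
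$$\mathtt{Gain}(Z)=\sum_pw_p\big(\|p\|-\mathtt{dist}(p,Z)\big)_+,$$
where $w_p$ is the weight of $p$. Let $G^*$ be the largest gain of a single center. Write a center as $z=e_i+v+y$, where $y$ lies in $\mathrm{span}(u_1,\dots,u_N)$ and $v$ is orthogonal to that span. We say that $z$ *captures* $p$ if $\|p-z\|<\|p\|$.

**Lemma 3.3.** *In each gadget the following hold.*

1. *$G^*\ge50$, and $\mathtt{Gain}(Z)\le50+3|Z|$ for every $Z$.*
2. *If $\mathtt{Gain}(z)\ge G^*-1/800$, then $v\ne0$ and $\langle v,x_i\rangle\ge0.7\|v\|$.*
3. *A center with gain $G^*$ captures the whole halo, and no other point except possibly $a_i$.*

*Proof.* Suppose $z$ captures $t$ of the points $a_j$. These points have norm $\sqrt2$, and their Gram matrix has norm at most $3$. Their total gain is therefore at most
$$\frac1{\sqrt2}\sum_{a_j\text{ captured}}\big(2\langle a_j,z\rangle-\|z\|^2\big)\le\frac{2\sqrt{3t}\,\|z\|-t\|z\|^2}{\sqrt2}\le\frac3{\sqrt2}<2.13.\tag{5}$$

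Let $q=(1-\|v\|^2)_+$. For a halo point $h=e_i\pm\rho u_a$, let $b_h=(\pm2\rho y_a-\|y\|^2)_+$. Then $\|h\|^2=\rho^2+1$ and $\|h-z\|^2\ge\rho^2+1-q-b_h$, so
$$\big(\|h\|-\|h-z\|\big)_+\le\frac q{2\rho}+\frac{b_h}\rho.\tag{6}$$
If $t$ of the numbers $b_h$ are positive, they involve distinct indices $a$. Their sum is then at most $2\rho\sqrt t\,\|y\|-t\|y\|^2\le\rho^2$. Thus the terms $b_h/\rho$ have weighted sum at most $1/1600$, and the gain on the halo is at most $50q+1/1600$.

For a set $Z$, the first term of (6) is counted only once per halo point. Together with (5), this gives $\mathtt{Gain}(Z)\le50+3|Z|$.

Put $G_0=49+\sqrt2$. The center $e_i+x_i/100$ gains $\sqrt2-0.99$ on $a_i$. On the halo it gains
$$100\rho\big(\sqrt{\rho^2+1}-\sqrt{\rho^2+10^{-4}}\big)\ge50(1-10^{-4})-25/\rho^2.$$
Hence $G^*\ge G_0+7/1600$, which completes part 1.

For part 2, suppose $\mathtt{Gain}(z)\ge G_0+5/1600$. If $\|v\|\ge1/5$, the gain is at most $48+1/1600+2.13<G_0$. So $\|v\|<1/5$. For $j\neq i$ this gives $\|a_j-z\|\ge\sqrt3-1/5>\sqrt2$, so $a_j$ is not captured. Since $\|a_i-z\|\ge1-\langle v,x_i\rangle$,
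$$\mathtt{Gain}(z)\le G_0+\frac1{1600}+\langle v,x_i\rangle-50\|v\|^2.$$
Therefore $\langle v,x_i\rangle\ge1/400+50\|v\|^2\ge0.7\|v\|$.

For part 3, let $z$ have gain $G^*$. By the preceding paragraph, $\|v\|<1/5$ and $z$ captures no $a_j$ with $j\ne i$. It captures at least half of the halo, since otherwise (5) and (6) bound its gain by $28$.

The center $z$ is not a data point. The bound on $v$ excludes Alice's points, and a halo point captures no other halo point. Also, $z$ minimizes the cost of the set it captures, since otherwise its gain could be increased. Thus
$$\sum_{p\text{ captured}}w_p\frac{p-z}{\|p-z\|}=0.$$

Consider the coordinate $u_a$ of this equation. The two points $e_i\pm\rho u_a$ contribute at most $2\omega$ in absolute value. Every other captured point contributes $-y_aw_p/\|p-z\|$. Among these other points, halo points of total weight at least $2\rho$ lie within distance $2\rho$ of $z$. Hence $|y_a|\le2\omega$ for every $a$, and $\|y\|^2\le4N\omega^2=1/8$. Every halo point $h$ then satisfies
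$$\|h-z\|^2\le\rho^2+\tfrac1{25}+\tfrac1{400}+\tfrac18<\|h\|^2.\qquad∎$$

**Combining the gadgets.** Take any $2$-approximate solution. In each gadget, move the center nearest to the origin onto the origin. This does not increase the cost, because the origin weighs as much as the rest of the gadget.

Let $Z_\gamma$ be the set of remaining centers of gadget $\gamma$, so that $\sum_\gamma|Z_\gamma|\le g$. If $g_0$ of these sets are empty, then $\sum_{|Z_\gamma|\ge2}(|Z_\gamma|-1)\le g_0$. By Lemma 3.3(1), and because $3t\le6(t-1)$ for $t\ge2$,
$$\Phi:=\sum_\gamma\big(G^*_\gamma-\mathtt{Gain}(Z_\gamma)\big)\ge44g_0+\sum_{|Z_\gamma|=1}\big(G^*_\gamma-\mathtt{Gain}(Z_\gamma)\big)\ge0.\tag{7}$$
It is therefore optimal to open the origin and one best center in every gadget.

By Lemma 3.3(3), only $a_i$ can be mislabeled in a gadget of this optimal solution. It has weight $1$, while each of the two labels has correctly labeled weight at least $100\rho$. The error rate is thus at most $1/(100\rho)\le\sqrt{50\epsilon}$, as required.

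For a $(1+\epsilon)$-approximation, $\Phi\le102\epsilon Kg\le g/3200$. At most $2g_0$ gadgets have $|Z_\gamma|\neq1$. By (7), all but at most $800\Phi\le g/4$ gadgets have exactly one further center, with gain at least $G_\gamma^*-1/800$. Lemma 3.3(2) and Lemma 3.2, with $\xi=v/\|v\|$, give $S=\Omega(gKd_0)=\Omega(kd/\epsilon)$. ∎

### 3.3 The Memory Threshold

We combine Theorem 3.1 with Theorem 2.1, run with accuracy $\epsilon/2$, and with the label-free bound in Appendix A.

**Corollary 3.4.** *Let $\epsilon\le\epsilon_0$ and $\alpha\le1/2$, and let $n$ and $\Delta$ be at least a suitable fixed polynomial in $kd/\epsilon$. The one-pass memory complexity of $(1+\epsilon)$-approximate learning-augmented $k$-median is*

- *$\tilde\Theta(kd/\sqrt\epsilon)$ if $\epsilon\ge80\alpha^2$ and $d\ge\epsilon^{-6}$;*
- *$\tilde\Theta(kd/\epsilon)$ if $\epsilon\le\alpha^2/50$, $k\ge2$ and $d\ge k\epsilon^{-6}$.*

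*In particular, the one-pass complexity of the $(1+\epsilon)$-approximate geometric median is $\tilde\Theta(d/\sqrt\epsilon)$ for $d\ge\epsilon^{-6}$.*

## 4 Conclusion and Future Work

In high dimension, the value of predicted labels for one-pass $k$-median changes abruptly at $\epsilon\approx\alpha^2$. Up to polylogarithmic factors, noisy labels save as much memory as perfect ones above this threshold, and none below it.

Several questions remain. Can the additive $k\epsilon^{-O(1)}$ term be removed from the upper bound? Does $\tilde O(kd/\sqrt\epsilon)$ remain achievable in high dimension when points may be deleted? What is the corresponding trade-off for $k$-means with noisy labels?

## Appendix A: An Algorithm That Ignores the Labels

This auxiliary bound is used only to show that Theorem 3.1(b) is tight. It combines the sampling rule of Meyerson (2001) with Lemma 2.5.

**Proposition A.1.** *Without labels, one pass and $\tilde O(k(d+k\epsilon^{-6})/\epsilon)$ bits suffice for a $(1+\epsilon)$-approximation with probability at least $0.9$.*

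*Proof.* Fix a parameter $f>0$. Add each arriving point $p$ to a set $R$ with probability $\theta_p=\min\{1,\mathtt{dist}(p,R)/f\}$, and let $I_p$ indicate that it was added. If $\theta_p=1$, put $q_p=p$. Otherwise let $q_p$ be the nearest point of $R$ before the coin is tossed. Let $x_p=p-q_p$. For $p\in X_i^*$, define $r_p$ and exposure with respect to $c_i^*$.

**Sample size.** By Lemma 2.3, $\mathbb E\sum_{p\text{ exposed}}\theta_p\le kL$. Every other point has $\theta_p\le3r_p/f$. Hence $\mathbb E|R|\le kL+3\,\mathrm{OPT}/f$.

**Centers in the span.** Put $a_p=\max\{r_p,\|x_p\|/3,f/n\}$. We always have $\|x_p\|\le f\theta_p$, and $\|x_p\|\le3r_p$ unless $p$ is exposed. Therefore
$$\mathbb E\sum_{p\in X}(a_p-r_p)\le(kL+1)f.$$

Fix $i$. With sums taken over $X_i^*$, define
$$W=\sum_p\frac1{a_p},\qquad\bar z=\frac1W\sum_p\frac p{a_p},\qquad V=\sum_{p:\,x_p\ne0}\frac{x_p}{a_p}\Big(\frac{I_p}{\theta_p}-1\Big).$$
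Since $p=q_p+x_p$, the point $h_i=\bar z+V/W$ lies in $\mathrm{span}(R)$.

The quadratic $Q(z)=\frac12\sum_p(\|p-z\|^2/a_p+a_p)$ is an upper bound on $\mathtt{Cost}(X_i^*,z)$. It is minimized at $\bar z$, and $Q(c_i^*)\le\sum_pa_p$. Thus
$$\mathtt{Cost}(X_i^*,h_i)\le\sum_pa_p+\frac{\|V\|^2}{2W}.$$

Let $V_t$ and $W_t$ be the partial sums after the $t$-th point $p_t$ of the cluster. The value $W_t$ is determined before that point's coin is tossed. The increment of $V_t$ has conditional mean zero and conditional second moment at most $f\|x_{p_t}\|/a_{p_t}^2\le3f/a_{p_t}$. Since $W_t\ge W_{t-1}$, induction gives
$$\mathbb E\frac{\|V\|^2}W\le3f\,\mathbb E\sum_t\frac{1/a_{p_t}}{W_t}\le3f\,\mathbb E\Big[1+\ln\frac W{W_1}\Big].$$

Let $\Lambda=C\log(2nd\Delta/\epsilon)$ for a sufficiently large constant $C$. Then $\Lambda\ge L+1$. Also $f/n\le a_p\le\max\{2\Delta\sqrt d,f/n\}$, so the bracket is at most $\Lambda$ whenever $f\ge\epsilon/(1000n\Lambda)$. Consequently $\sum_i\mathtt{Cost}(X_i^*,h_i)-\mathrm{OPT}$ is bounded above by a nonnegative random variable of mean at most $3k\Lambda f$.

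**Choosing $f$.** Run the process for every power of two $f$ between $\epsilon/(1000n\Lambda)$ and $2n\Delta\sqrt d$. Discard any run whose sample size exceeds $100(kL+3000k\Lambda/\epsilon)$. One run has
$$\frac{\epsilon\,\mathrm{OPT}}{1000k\Lambda}<f\le\frac{\epsilon\,\mathrm{OPT}}{500k\Lambda}.$$
By Markov's inequality, with probability at least $0.97$ this run survives and its span contains a solution of cost at most $(1+\epsilon/2)\mathrm{OPT}$.

Finally, apply Lemma 2.5 with $\nu=\tilde O(k/\epsilon)$, taking every $H_i$ to be the span of all surviving samples. The samples use $\tilde O(kd/\epsilon)$ bits, and the search uses $\tilde O(k^2/\epsilon^7)$ bits. ∎
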